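# The Cost of Rounding Real-Valued Databases in Approximate Relational Hoare Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sato's continuous apRHL verifies differential privacy for databases in $\mathbb R^m$, whereas the usual definition concerns integer databases. To reuse a mechanism for integer databases, one can round the input by a randomized map that fixes integer points, and prove that inputs at $\ell_1$-distance at most $1$ give outputs at distance at most $k$. We show that the least possible $k$ in a judgement of grade $(\gamma,\delta)$ is $(2+o(1))\ln\ln\min(m,1/\delta)$, for fixed $\gamma$ as the minimum tends to infinity. For fixed $\rho$, the best rounding that serves all $\rho$-zero-concentrated differentially private mechanisms multiplies $\rho$ by $(4+o(1))(\ln\ln m)^2$. In contrast, $(\varepsilon,\delta)$-differential privacy survives a suitable rounding at a cost independent of $m$. Hence applying the sequential composition rule between a rounding and a mechanism can lose an unbounded factor.

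## 1 Introduction

Approximate relational Hoare logic (apRHL) [3] proves the differential privacy of a program by combining judgements about its parts. Sato [15] extended it to continuous distributions, using a graded lifting of relations that needs no witness distributions. He also changed the space of databases: it becomes $\mathbb R^m$, and two databases are adjacent if their $\ell_1$-distance is at most $1$. In his main example, the above-threshold algorithm, the discrete proof carries over to real data with the same privacy parameter.

We ask how far this can be made general. Can every result about integer databases be transferred to real ones? The logic suggests a method. First round the database to an integer one, and prove that adjacent inputs give outputs at distance at most $k$. Then apply the privacy of the given mechanism for groups of size $k$, and join the two judgements by the rule [seq]. This multiplies $\varepsilon$ by $k$. It is how stable transformations are handled in PINQ [11] and in its version for real-weighted data [13].

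The transfer question also arises outside program logics. The lower bounds of Hardt and Talwar [10] assume real databases, and De [7, Section 3] asked whether a mechanism on integer databases always extends to them with similar privacy. For pure differential privacy, the general extension theorem of Borgs, Chayes, Smith and Zadik [4] gives such an extension with parameter $2\varepsilon$. Their construction uses the output densities of the mechanism, while a rounding only calls the mechanism once.

### 1.1 Contributions

We prove the following.

- For fixed $\gamma$, the best $k$ at grade $(\gamma,\delta)$ is $(2+o(1))\ln\ln\min(m,1/\delta)$ (Theorem 2.2). The lower bound covers every randomized map to $\mathbb Z^m$ that fixes integer points, with arbitrary correlations between coordinates.
- For zero-concentrated differential privacy, the loss occurs in the actual privacy of the program. If the rounding does not depend on the mechanism, the best factor for a fixed $\rho$ is $(4+o(1))(\ln\ln m)^2$ (Theorem 4.1).

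For comparison, we give an elementary rounding that preserves $(\varepsilon,\delta)$-differential privacy at a cost independent of $m$ (Proposition 4.2). It yields a $2\varepsilon$-differentially private program for which [seq], applied just after the rounding, cannot prove a pure privacy parameter below $(2-o(1))\varepsilon\ln\ln m$ (Section 5).

### 1.2 Preliminaries

We write $\|\cdot\|$ for the $\ell_1$-norm, $\mathbf 1_J$ for the indicator vector of a set $J$ of coordinates, and $\mathbf d_z$ for the Dirac measure at $z$. Points $x,y$ are *adjacent* if $\|x-y\|\le1$. Euclidean spaces carry their Borel $\sigma$-algebras.

**The Graded Lifting.** Let $\mathcal G$ be the sub-Giry monad and $(-)^\sharp$ its Kleisli extension. For $\gamma\ge1$, $\delta\ge0$ and a relation $\Phi$, Sato's lifting $\mathcal G^{(\gamma,\delta)}\Phi$ relates $\nu$ to $\nu'$ if
$$\nu(A)\le\gamma\nu'(B)+\delta\qquad\text{for all measurable }A,B\text{ with }\Phi(A)\subseteq B.$$
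Its symmetrisation $\overline{\mathcal G^{(\gamma,\delta)}}\Phi$ also requires this condition for $(\nu',\nu)$ and the opposite relation. A judgement $c_1\sim_{\gamma,\delta}c_2:\Psi\Rightarrow\Phi$ is valid if the programs send $\Psi$-related memories to measures related by $\overline{\mathcal G^{(\gamma,\delta)}}\Phi$. The rule [seq] joins two judgements along a common intermediate relation, multiplying the $\gamma$'s and adding the $\delta$'s.

**Neighbourhoods.** For an integer $k\ge0$, let $D_k$ be the relation $\|z-z'\|\le k$ on $\mathbb Z^m$. Put $A^{+k}=D_k(A)$ and $\partial A=A^{+1}\setminus A$. For probability measures on $\mathbb Z^m$, write
$$\nu\approx_{k,\delta}\nu'\iff \nu(A)\le\nu'(A^{+k})+\delta\quad\text{for all }A\subseteq\mathbb Z^m.$$
Applying the inequality to the complement of $A^{+k}$ shows that this relation is symmetric. Along a chain of such relations, the $k$'s add and the $\delta$'s add.

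By Strassen's theorem [16], $\nu\approx_{k,0}\nu'$ holds exactly when $\nu$ and $\nu'$ have a coupling supported on $D_k$, that is, when their $\infty$-Wasserstein distance is at most $k$. A version for general grades is proved in [2].

**Differential Privacy.** A *mechanism* $M$ on $\mathbb Z^m$ or $\mathbb R^m$ is a measurable map to the probability measures on some output space. It *has grade* $(\gamma,\delta)$ if $M(x)(E)\le\gamma M(y)(E)+\delta$ for all adjacent $x,y$ and all events $E$. This is $(\ln\gamma,\delta)$-differential privacy.

The mechanism is *$\rho$-zero-concentrated differentially private* ($\rho$-zCDP) [6] if $\mathrm D_\alpha(M(x)\Vert M(y))\le\rho\alpha$ for all adjacent $x,y$ and all $\alpha>1$. Here $\mathrm D_\alpha(P\Vert Q)=\frac1{\alpha-1}\ln\mathbb E_Q[(dP/dQ)^\alpha]$ is the Rényi divergence, which is infinite unless $P\ll Q$.

## 2 Stable Roundings for Differential Privacy

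### 2.1 Roundings

**Definition 2.1.** A *rounding* is a measurable map $R:\mathbb R^m\to\mathcal G(\mathbb Z^m)$ whose values are probability measures and which satisfies $R(z)=\mathbf d_z$ for all $z\in\mathbb Z^m$. It is *$k$-stable at grade $(\gamma,\delta)$* if it sends adjacent points to measures related by $\overline{\mathcal G^{(\gamma,\delta)}}D_k$. Equivalently,
$$R(x)(A)\le\gamma R(y)(A^{+k})+\delta\qquad\text{for all adjacent }x,y\text{ and all }A\subseteq\mathbb Z^m.\tag{1}$$
Let $\kappa(m,\gamma,\delta)$ be the least $k$ for which such a rounding exists.

The condition $R(z)=\mathbf d_z$ ensures that $M^\sharp\circ R$ extends $M$, for every mechanism $M$ on $\mathbb Z^m$.

**Theorem 2.2.** *Let $N=\min(m,1/\delta)\ge16$, where $1/0=\infty$, and let $L=\ln\ln N$. For every $\gamma\ge1$,*
$$2L-4\ln L-2\ln\ln(e\gamma)-11\ \le\ \kappa(m,\gamma,\delta)\ \le\ 2L+O(\sqrt L),$$
*with an absolute implied constant.*

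We prove the lower bound in this section and the upper bound in Section 3. The lower bound only uses inputs in $[0,1]^m$, and clipping the output preserves stability. The same bounds therefore hold for roundings from $[0,\infty)^m$ to $\mathbb N^m$ and from $[0,1]^m$ to $\{0,1\}^m$.

The standard randomized rounding [14] returns $\lfloor x_i+U_i\rfloor$ with independent uniform $U_i\in[0,1)$. If adjacent inputs share the $U_i$, the outputs differ by at most $1$ in expectation, and by $k$ or more with probability at most $1/k!$. This gives $k=O(\ln(1/\delta)/\ln\ln(1/\delta))$. For $\delta=0$ it gives only $k=m$, since $(1/m,\dots,1/m)$ is adjacent to $0$ and may be rounded to $(1,\dots,1)$. Work on correlated rounding, such as [1], studies the expected distance. We know of no earlier lower bound on $\kappa$ that grows with the dimension.

### 2.2 Symmetrisation

Let $H$ be the finite group generated by the permutations of coordinates and the reflections $x_i\mapsto1-x_i$. Let $\mathrm{cl}:\mathbb Z^m\to\{0,1\}^m$ clip each coordinate to $[0,1]$. For $h\in H$, the map $\phi_h=h^{-1}\circ\mathrm{cl}$ is $1$-Lipschitz. Given a rounding $R$, define probability measures on $\{0,1\}^m$ by
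$$P_x=\frac1{|H|}\sum_{h\in H}(\phi_h)_*R(hx)\qquad(x\in[0,1]^m).$$
Write $E_J=\{z\in\{0,1\}^m : z_i=1\text{ for all }i\in J\}$.

**Lemma 2.3.**

1. *$P_0=\mathbf d_0$.*
2. *Coordinates on which $x$ takes the same value are exchangeable under $P_x$.*
3. *If $x_i=1/2$ for all $i\in J$, then $P_x(E_J)=2^{-|J|}$.*
4. *If $R$ satisfies (1), then so does $x\mapsto P_x$ on $[0,1]^m$.*

*Proof.* Item 1 holds because $R$ fixes the vertices of the cube. Reindexing the sum gives $P_{hx}=h_*P_x$. Thus $P_x$ is invariant under every $h$ fixing $x$, which gives items 2 and 3. For item 4, use $(\phi_h^{-1}A)^{+k}\subseteq\phi_h^{-1}(A^{+k})$ and average over $h$. ∎

### 2.3 The Lower Bound

Suppose that $j$ coordinates are all rounded up. Lowering each of them by $1/j$ is one adjacency step, so at least $j-k$ of them must still be rounded up with some probability. Starting from about $ke^{k/2}$ coordinates at $1/2$, we can repeat this until a coordinate equal to $0$ is rounded up. That event must be rare, because there are almost $m$ indistinguishable zero coordinates.

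**Proposition 2.4.** *If some rounding is $k$-stable at grade $(\gamma,\delta)$, where $k\ge1$, then*
$$\ln N\le24k^2e^{k/2}\ln(e\gamma).$$

*Proof.* Put $n=\lceil2e^{k/2}\rceil$ and $s=kn+1\le4ke^{k/2}$. We show that
$$N\le(2\gamma s)^{2s}.\tag{2}$$
This suffices, since $\ln(2\gamma s)\le\ln(2s)\ln(e\gamma)\le3k\ln(e\gamma)$. If $m<2s$ then (2) is immediate, so assume $m\ge2s$.

We construct points $x^0,\dots,x^n$ and sets $J_0\supset\dots\supset J_n$ with $|J_r|=k(n-r)+1$, such that $x^r$ has a constant value $t_r$ on $J_r$. Write $\beta_r=P_{x^r}(E_{J_r})$. Choose any $J_0$ of size $s$ and put $x^0=\frac12\mathbf 1_{J_0}$. Then $\beta_0=2^{-s}$.

Obtain $x^{r+1}$ from $x^r$ by lowering the coordinates in $J_r$ to $t_{r+1}=\max(0,t_r-1/|J_r|)$. These two points are adjacent. Inside the cube, $(E_{J_r})^{+k}$ is the union of the events $E_J$ with $J\subset J_r$ and $|J|=|J_r|-k$. There are at most $s^k$ such events. Let $J_{r+1}$ index the most likely one under $P_{x^{r+1}}$. By (1),
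$$\beta_r\le\gamma s^k\beta_{r+1}+\delta.$$
Since $\gamma s^k\ge2$, iteration gives
$$2^{-s}\le(\gamma s^k)^n(\beta_n+\delta)\le(\gamma s)^s(\beta_n+\delta).\tag{3}$$
Moreover $t_n=0$, because
$$\sum_{l=1}^n\frac1{kl+1}\ge\frac1k\sum_{l=1}^n\frac1{l+1}\ge\frac1k\ln\frac{n+2}2\ge\frac12.$$
Thus $J_n$ consists of a single coordinate, and $y=x^n$ vanishes there.

Let $F=\{z:\|z\|>ks\}$. As $\|y\|\le s$, we can join $y$ to $0$ by $s$ adjacency steps. Since $0\notin F^{+ks}$, applying (1) along these steps gives $P_y(F)\le s\gamma^s\delta$.

The point $y$ has at least $m-s\ge m/2$ zero coordinates. By exchangeability, $\beta_n$ is the expected fraction of them that are rounded to $1$. Hence
$$\beta_n\le 2ks/m+s\gamma^s\delta.$$
So $\beta_n+\delta\le4s^2\gamma^s/N$. Now (3) yields $N\le(2s)^{s+2}\gamma^{2s}$, which implies (2). ∎

For real numbers $k,L,W\ge1$, considering the cases $k\ge2L$ and $k<2L$ gives
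$$e^L\le Wk^2e^{k/2}\quad\Longrightarrow\quad k\ge2L-4\ln(2L)-2\ln W.\tag{4}$$
Taking $k=\max(\kappa,1)\le\kappa+1$ and $W=24\ln(e\gamma)$ proves the lower bound of Theorem 2.2.

**Remark 2.5.** Suppose that $\delta=0$ and that $R$ never changes a coordinate which is already an integer. This holds whenever each coordinate is rounded to its floor or ceiling. The construction above needs only $m\ge s$, and now gives $\beta_n=0$, contradicting (3). Hence $m<4ke^{k/2}$, so $k\ge(2-o(1))\ln m$. For large $m$, an optimal rounding at $\delta=0$ must therefore sometimes change integer coordinates of non-integer points.

## 3 An Asymptotically Optimal Rounding

It suffices to prove the upper bound for $\gamma=1$. We round the coordinates independently, with probabilities that fall roughly doubly exponentially as a coordinate moves from a half-integer towards an integer. To reach $\delta=0$, we add a little noise and then condition on staying close to the input. We verify stability directly from the witness-free definition, without constructing a coupling.

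Throughout this section $N\ge16$, $L=\ln\ln N$, and
$$\eta=\frac1{36N^2},\qquad\tau=\frac1{8\sqrt L}\le\frac18.$$
We treat two variants together. They differ in a probability measure $\lambda$ on $\mathbb Z$.

- In the *plain* variant, $\lambda=\mathbf d_0$.
- In the *noisy* variant, $\lambda(j)=\frac{1-\eta}{1+\eta}\eta^{|j|}$, the two-sided geometric noise of [9].

### 3.1 Product Measures at Distance One

For $p\in[0,1/2]$ put $\pi_p(j)=(1-p)\lambda(j)+p\lambda(j-1)$.

For $u\in(0,1/2]$, let $\ell(u)>0$ be the solution of
$$2u\,\ell(u)\,e^{\ell(u)}=1.\tag{5}$$
The function $\ell$ is decreasing, with $\ell(1/2)>1/2$ and $\ell(\eta)\le\ln(1/\eta)\le4\ln N$. Write $\bar u=\max(u,\eta)$, and measure the length of an interval $[p,q]\subseteq[0,1/2]$ by
$$\Lambda(p,q)=\int_p^q\frac{du}{\bar u\,\ell(\bar u)}.$$
By (5), $du/u=-(1+1/\ell)\,d\ell$. The total length $S=\Lambda(0,1/2)$ is therefore
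$$S=\frac1{\ell(\eta)}+\int_{\ell(1/2)}^{\ell(\eta)}\Big(\frac1\ell+\frac1{\ell^2}\Big)d\ell=\ln\frac{\ell(\eta)}{\ell(1/2)}+\frac1{\ell(1/2)}\le L+5.\tag{6}$$

The next lemma is the main step. Its proof changes one coordinate at a time, as in the Margulis–Russo formula. Taking the coordinates in decreasing order of probability lets us charge all the changes to a single copy of the boundary.

**Lemma 3.1.** *Let $0\le p_i\le q_i\le1/2$ satisfy $\sum_{i=1}^m\Lambda(p_i,q_i)\le1$. In the plain variant, assume also that $p_i\ge\eta$ whenever $p_i<q_i$. Then*
$$\bigotimes_i\pi_{q_i}\ \approx_{1,0}\ \bigotimes_i\pi_{p_i}.$$

*Proof.* Call the two measures $\nu_q$ and $\nu_p$. Order the coordinates so that $p_1\ge\dots\ge p_m$. Put $a_i=\Lambda(p_i,q_i)$ and $\ell_i=\ell(\bar p_i)$. Then $\ell_1\le\dots\le\ell_m$, and $\int_{p_i}^{q_i}du/\bar u\le\ell_ia_i$.

We first show that
$$\pi_{q_i}\le e^{\ell_ia_i}\pi_{p_i},\qquad q_i-p_i\le\bar p_i\ell_ia_ie^{\ell_ia_i}.\tag{7}$$
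We may assume $p_i<q_i$. The largest ratio $\pi_{q_i}(j)/\pi_{p_i}(j)$ is $q_i/p_i$ in the plain variant and
$$\frac{\eta+(1-\eta)q_i}{\eta+(1-\eta)p_i}$$
in the noisy variant. In both cases its logarithm is at most $\int_{p_i}^{q_i}du/\bar u$. This uses $p_i\ge\eta$ in the first case and $\eta+(1-\eta)u\ge\bar u$ in the second. For the other inequality, $\bar u\le\bar p_i+u-p_i$ gives $\ln(1+(q_i-p_i)/\bar p_i)\le\ell_ia_i$, and we apply $e^t-1\le te^t$.

Now let
$$\xi_i=\pi_{q_1}\otimes\dots\otimes\pi_{q_{i-1}}\otimes\lambda\otimes\pi_{p_{i+1}}\otimes\dots\otimes\pi_{p_m}.$$
Since $\lambda\le2\pi_{p_i}$, (7) and the chosen order give $\xi_i\le2e^{\ell_i(a_1+\dots+a_{i-1})}\nu_p$. Let $A\subseteq\mathbb Z^m$ and let $e_i$ be the $i$-th unit vector. Replacing the factors one at a time, we obtain
$$
\begin{aligned}
\nu_q(A)-\nu_p(A)&=\sum_i(q_i-p_i)\big(\xi_i(A-e_i)-\xi_i(A)\big)\\
&\le\sum_i(q_i-p_i)\,\xi_i(\partial A)\\
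&\le\sum_i a_i\cdot2\bar p_i\ell_ie^{\ell_i(a_1+\dots+a_i)}\,\nu_p(\partial A)\ \le\ \nu_p(\partial A).
\end{aligned}
$$
The last step uses (5) and $\sum_ia_i\le1$. Thus $\nu_q(A)\le\nu_p(A^{+1})$. ∎

### 3.2 Independent Samplings

Put $c=2S/(1-4\tau)$. By (6), $c\le2L+O(\sqrt L)$ and $c\le4(L+5)$. Define a continuous nondecreasing function $g:[0,1]\to[0,1]$ by
$$g(t)=0\ \text{ on }[0,2\tau],\qquad\Lambda(0,g(t))=c(t-2\tau)\ \text{ on }[2\tau,\tfrac12],\qquad g(1-t)=1-g(t).$$
The choice of $c$ gives $g(1/2)=1/2$.

For $x\in\mathbb R^m$, let $V_i$ be $\lfloor x_i\rfloor+1$ with probability $g(x_i-\lfloor x_i\rfloor)$, and $\lfloor x_i\rfloor$ otherwise. Let $\mu_x$ be the law of $(V_i+G_i)_i$, where $G_i\sim\lambda$ and all these variables are independent.

If $x_i=n_i+\sigma_it_i$ with $n_i\in\mathbb Z$, $\sigma_i=\pm1$ and $t_i\in[0,1/2]$, then $\mu_x$ is the image of $\bigotimes_i\pi_{g(t_i)}$ under the isometry $z\mapsto(n_i+\sigma_iz_i)_i$. This follows from the symmetry of $g$ and $\lambda$.

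**Proposition 3.2.** *Let $k_0=\lfloor c\rfloor+20$, and let $x,y$ be adjacent. Then $\mu_x\approx_{k_0,0}\mu_y$ in the noisy variant, and $\mu_x\approx_{k_0,1/N}\mu_y$ in the plain variant.*

*Proof.* Let $t_*$ satisfy $g(t_*)=\eta$. Cut the segment from $x_i$ to $y_i$ at the points of $\mathbb Z$, $\mathbb Z+\frac12$ and $\mathbb Z\pm t_*$. This gives at most five pieces. Each piece has one of four types: it moves towards or away from the nearest integer, and it is either *low* (within $t_*$ of that integer) or *high*.

For $r=1,\dots,5$, traverse the $r$-th pieces of all coordinates, one type at a time. This joins $x$ to $y$ by at most $20$ straight moves of total length at most $1$.

Divide a move of length $d>0$ into $\lceil cd\rceil$ equal parts. On each part, the parameters $g(t_i)$ all change in the same direction, and their $\Lambda$-lengths sum to at most $1$. By Lemma 3.1 and the symmetry of $\approx$, the measures at the two ends of the move are related by $\approx_{\lceil cd\rceil,0}$. This applies to all moves in the noisy variant and to high moves in the plain variant. The numbers $\lceil cd\rceil$ sum to at most $k_0$.

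It remains to treat low moves in the plain variant. On $[0,t_*]$ the slope of $g$ is at most
$$c\,\eta\,\ell(\eta)\le\frac{4(L+5)\ln N}{9N^2}\le\frac1N.$$
A low move of length $d$ therefore changes the product measure by at most $d/N$ in total variation, so its ends are related by $\approx_{0,d/N}$. Chaining the moves finishes the proof. ∎

In the plain variant, $x\mapsto\mu_x$ is a rounding. This proves the upper bound of Theorem 2.2 when $N=1/\delta$.

### 3.3 Conditioning

Now let $N=m$ and take the noisy variant. The map $\mu$ is stable at grade $(1,0)$ but does not fix integer points. To correct this, put
$$\chi(u)=\max(0,|u|-1+2\tau),\qquad F_x(z)=\sum_i\big(\chi(z_i-x_i)-\operatorname{dist}(x_i,\mathbb Z)\big),$$
and define
$$B_x=\{z\in\mathbb Z^m:F_x(z)\le0\},\qquad R(x)=\mu_x(\,\cdot\mid B_x).$$
The set $B_x$ contains every nearest integer point of $x$, and $\mu_x$ has full support, so $R(x)$ is defined. Each function $x\mapsto R(x)(\{z\})$ is Borel. For integer $z$ we have $B_z=\{z\}$. Hence $R$ is a rounding. Note also that $|F_x(z)-F_y(z)|\le2$ for adjacent $x,y$.

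Fix $x$. A *repair* of $z\in\mathbb Z^m$ chooses a coordinate with $\chi(z_i-x_i)>0$ and moves it by $1$ in the direction of $x_i$.

**Lemma 3.3.** *Every repair multiplies $\mu_x(\{z\})$ by $1/\eta$. If $F_x(z)>0$, some repair decreases $F_x$ by at least $\tau$.*

*Proof.* By symmetry suppose $z_i-x_i>1-2\tau$. Either $z_i\ge\lfloor x_i\rfloor+2$, or $z_i=\lfloor x_i\rfloor+1$ and the fractional part of $x_i$ is below $2\tau$. In both cases $V_i\le z_i-1$ almost surely. The first claim follows because $\lambda(j)=\eta\lambda(j-1)$ for $j\ge1$.

A repair at $i$ decreases $F_x$ by $\min(1,\chi(z_i-x_i))$. If $F_x(z)>0$, choose $i$ with $\chi(z_i-x_i)>t$, where $t=\operatorname{dist}(x_i,\mathbb Z)$. If $|z_i-x_i|\ge1$, then $\chi(z_i-x_i)\ge2\tau$. Otherwise $|z_i-x_i|=1-t$, so $\chi(z_i-x_i)=2\tau-t>t$, and this value exceeds $\tau$. ∎

Put $r=\lceil2/\tau\rceil$ and $\omega=1-2m\eta=1-\frac1{18m}$.

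**Lemma 3.4.** *Let $x,y$ be adjacent, $A\subseteq B_y$ and $k\ge0$. Then*
$$\mu_x\big(A^{+(k+r)}\cap B_x\big)\ge\omega\,\mu_x(A^{+k}).$$
*Moreover $\mu_x(B_x)\ge\omega$.*

*Proof.* Let $z\in A^{+k}$, and fix $a\in A$ with $\|z-a\|\le k$. While some coordinate satisfies $\chi(z_i-x_i)>\chi(a_i-x_i)$, repair it. For such a coordinate $|z_i-x_i|>|a_i-x_i|$, so the repair also brings $z$ closer to $a$.

This process ends at a point $z'$ with $\|z'-a\|\le k$ and $F_x(z')\le F_x(a)\le2$. By Lemma 3.3, at most $r$ further repairs lead into $B_x$. So every point of $A^{+k}$ reaches $A^{+(k+r)}\cap B_x$ by repairs.

A given point $w$ is reached by exactly $j$ repairs from at most $(2m)^j$ points, each of mass $\eta^j\mu_x(\{w\})$. Summing over $w$ and $j\ge0$ gives the first claim. For the second, take $y=x$ and $A=B_x$, and let $k\to\infty$. ∎

Enlarging a set by one more step recovers the mass lost to the factors $\omega$. The following lemma is proved in Appendix A.1.

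**Lemma 3.5.** *For every $A\subseteq\mathbb Z^m$, we have $\mu_x(\partial A)\ge\mu_x(A)(1-\mu_x(A))/(2m)$.*

**Proposition 3.6.** *The rounding $R$ is $k$-stable at grade $(1,0)$ for $k=k_0+1+r$.*

*Proof.* Let $x,y$ be adjacent and $A\subseteq\mathbb Z^m$. Put $A_0=A\cap B_y$ and $v=\min(R(y)(A),1/2)$. By Proposition 3.2 and Lemma 3.4,
$$\mu_x(A_0^{+k_0})\ge\mu_y(A_0)\ge\omega v.$$
The function $u\mapsto u+u(1-u)/(2m)$ is increasing on $[0,1]$, and $\omega v\le1/2$. Lemma 3.5 therefore gives $\mu_x(A_0^{+(k_0+1)})\ge(1+\frac1{4m})\omega v$. Applying Lemma 3.4 again,
$$R(x)(A^{+k})\ge\mu_x(A_0^{+k}\cap B_x)\ge\Big(1+\frac1{4m}\Big)\omega^2v\ge v.\tag{8}$$
This is the required inequality if $R(y)(A)\le1/2$.

Otherwise let $E$ be the complement of $A^{+k}$. By (8), $R(x)(E)\le1/2$. Applying (8) to $E$ with $x$ and $y$ exchanged gives
$$R(x)(E)\le R(y)(E^{+k})\le1-R(y)(A).$$
Hence $R(y)(A)\le R(x)(A^{+k})$ in this case too. ∎

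Since $k_0+1+r\le2L+O(\sqrt L)$, the proof of Theorem 2.2 is complete. The rounding $R$ can be implemented by a loop that samples from $\mu_x$ until the sample lies in $B_x$. Each attempt succeeds with probability at least $1-1/(18m)$.

## 4 Mechanisms

We now consider the actual privacy of $M^\sharp\circ R$, independently of any proof rule.

**Concentrated differential privacy.** For $\rho>0$, let $C(m,\rho)$ be the infimum of those $C\ge0$ for which some rounding $R$ makes $M^\sharp\circ R$ a $C^2\rho$-zCDP mechanism for every $\rho$-zCDP mechanism $M$ on $\mathbb Z^m$. The rounding may depend on $\rho$, but not on $M$.

**Theorem 4.1.** *Let $m\ge16$, $L=\ln\ln m$ and $\rho>0$. Then*
$$2L-4\ln L-2\ln(1+\rho)-11\ \le\ C(m,\rho)\ \le\ 2L+O(\sqrt L).$$
*The lower bound holds even if $R$ only has to serve Gaussian mechanisms for a single $1$-Lipschitz query.*

*Proof of the upper bound.* Take $R$ and $k$ from Proposition 3.6. For adjacent $x,y$, Strassen's theorem gives a coupling of $R(x)$ and $R(y)$ supported on $D_k$. Group privacy for zCDP [6, Proposition 1.9] gives $\mathrm D_\alpha(M(z)\Vert M(z'))\le k^2\rho\alpha$ whenever $z$ and $z'$ are at most $k$ adjacency steps apart. The quantity $\exp((\alpha-1)\mathrm D_\alpha(P\Vert Q))$ is jointly convex in $(P,Q)$. Averaging over the coupling therefore preserves this bound. ∎

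The lower bound does not follow directly from Theorem 2.2, because its hypothesis is weaker than (1). We prove it in Appendix A.2, by an argument like that of Section 2.3 with exponential moments in place of events. We leave open whether an extension tailored to each zCDP mechanism can have a loss independent of $m$.

**Approximate differential privacy.** Here the dimension plays no role.

**Proposition 4.2.** *Let $\gamma>1$ and $\gamma^*=(1+\gamma)^2/4$. There is a rounding $R_\gamma$ such that $M^\sharp\circ R_\gamma$ has grade $(\gamma^*,(\gamma+3)\delta/4)$ for every mechanism $M$ of grade $(\gamma,\delta)$ on $\mathbb Z^m$.*

*For $m\ge2$, some mechanism of grade $(\gamma,0)$ on $\mathbb Z^m$ has no extension to a mechanism on $\mathbb R^m$ of grade $(\gamma',0)$ with $\gamma'<\gamma^*$.*

*Proof.* Put $a=1/(\gamma-1)$. Let $R_\gamma$ round independently as in the plain variant, but with $g$ replaced by
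$$g_\gamma(t)=a\big((\gamma^*)^t-1\big)\ \text{ on }[0,\tfrac12],\qquad g_\gamma(1-t)=1-g_\gamma(t).$$
Note that $g_\gamma(1/2)=1/2$.

Fix an event $E$, and put $\psi(x)=(M^\sharp\circ R_\gamma)(x)(E)+a\delta$. Since $1+a=\gamma a$, the grade of $M$ gives $\psi(z)\le\gamma\psi(z')$ for adjacent integer points.

Vary one coordinate as $n+\sigma t$, with $n\in\mathbb Z$, $\sigma=\pm1$ and $t\in[0,1/2]$. Then $\psi=\psi_0+g_\gamma(t)(\psi_1-\psi_0)$, where $\psi_0$ and $\psi_1$ are the values at $n$ and $n+\sigma$. Averaging over the other coordinates shows that $\psi_0$ and $\psi_1$ are within a factor $\gamma$. That is, $a|\psi_1-\psi_0|\le\min(\psi_0,\psi_1)$. As $g_\gamma(t)\le1/2$,
$$\Big|\frac{d\psi}{dt}\Big|=(\ln\gamma^*)\,(a+g_\gamma(t))\,|\psi_1-\psi_0|\le(\ln\gamma^*)\,\psi.$$
Integrating one coordinate at a time gives $\psi(x)\le\gamma^*\psi(y)$ for adjacent $x,y$. The resulting additive term is $(\gamma^*-1)a\delta=(\gamma+3)\delta/4$.

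For the second claim, let $M$ clip the first two coordinates to bits and report each bit correctly with probability $\gamma/(1+\gamma)$, independently. At $(\frac12,\frac12,0,\dots,0)$, any extension gives some output $(b_1,b_2)$ probability at least $1/4$. At the adjacent point $(1-b_1,1-b_2,0,\dots,0)$, this output has probability $(1+\gamma)^{-2}$. Hence $\gamma'\ge\gamma^*$. ∎

We have $\gamma<\gamma^*<\gamma^2$. So the passage from integer to real databases in [15] has a worst-case cost, and this cost is below the value $\gamma^2$ that [4] gives for general domains.

## 5 An Example: The Laplacian Histogram

Fix $\varepsilon>0$. Consider the following program, with input $x\in\mathbb R^m$, auxiliary variable $z\in\mathbb Z^m$ and output $w\in\mathbb R^m$:
$$\underbrace{z\xleftarrow{\$}R(x)}_{c_1}\ ;\quad\underbrace{w_1\xleftarrow{\$}\mathtt{Lap}_{1/\varepsilon}(z_1);\ \dots;\ w_m\xleftarrow{\$}\mathtt{Lap}_{1/\varepsilon}(z_m)}_{c_2}.$$
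Here $\mathtt{Lap}_{1/\varepsilon}(a)$ has density $\frac\varepsilon2e^{-\varepsilon|t-a|}$. For $R=R_{\exp(\varepsilon)}$, the program is $2\varepsilon$-differentially private by Proposition 4.2. For large $m$, applying [seq] between $c_1$ and $c_2$ cannot prove this, even if every valid judgement is available as a premise.

**Corollary 5.1.** *Let $R$ be any rounding and $\Phi$ any relation on memories. Suppose that*
$$\models c_1\sim_{\gamma_1,0}c_1:\|x\langle1\rangle-x\langle2\rangle\|\le1\Rightarrow\Phi,\qquad\models c_2\sim_{\gamma_2,0}c_2:\Phi\Rightarrow w\langle1\rangle=w\langle2\rangle.$$
*Then $\ln(\gamma_1\gamma_2)\ge(2-o(1))\varepsilon\ln\ln m$ as $m\to\infty$. This bound is asymptotically attained for suitable $R$ and $\Phi$.*

*Proof.* The largest ratio between the Laplace product densities centred at $z$ and $z'$ is $e^{\varepsilon\|z-z'\|}$, and it is attained on an orthant. The second judgement therefore forces $\Phi$ to imply $\|z\langle1\rangle-z\langle2\rangle\|\le k$, where $k=\lfloor(\ln\gamma_2)/\varepsilon\rfloor$. Testing the first judgement on events that depend only on $z$ shows that $R$ is $k$-stable at grade $(\gamma_1,0)$.

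Put $L=\ln\ln m$. If $\ln\gamma_1\ge2\varepsilon L$, we are done. Otherwise Theorem 2.2 gives
$$k\ge2L-4\ln L-2\ln(1+2\varepsilon L)-11=(2-o(1))L.$$

To attain the bound, take $R$ and $k$ from Proposition 3.6, let $\Phi$ be $\|z\langle1\rangle-z\langle2\rangle\|\le k$, and put $\gamma_1=1$ and $\gamma_2=e^{k\varepsilon}$. ∎

The corollary concerns proofs that split the program at this point. It does not cover proofs that first rewrite the program, or that treat rounding and noise together as one sampling.

## References

[1] N. Anari, A. Haqi and E. Ma. On rounding on the hypersimplex. arXiv:2606.00996, 2026.

[2] G. Barthe, T. Espitau, J. Hsu, T. Sato and P.-Y. Strub. ⋆-Liftings for differential privacy. ICALP 2017. arXiv:1705.00133.

[3] G. Barthe, B. Köpf, F. Olmedo and S. Zanella-Béguelin. Probabilistic relational reasoning for differential privacy. POPL 2012.

[4] C. Borgs, J. Chayes, A. Smith and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

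[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016. arXiv:1605.02065.

[7] A. De. Lower bounds in differential privacy. TCC 2012. arXiv:1107.2183.

[8] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability* 8, 1980.

[9] A. Ghosh, T. Roughgarden and M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC 2009.

[10] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC 2010.

[11] F. McSherry. Privacy integrated queries. SIGMOD 2009.

[12] I. Mironov. Rényi differential privacy. CSF 2017.

[13] D. Proserpio, S. Goldberg and F. McSherry. Calibrating data to sensitivity in private data analysis. VLDB 2014. arXiv:1203.3453.

[14] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7, 1987.

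[15] T. Sato. Approximate relational Hoare logic for continuous random samplings. MFPS 2016. arXiv:1603.01445.

[16] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 1965.

## A Appendix

### A.1 Proofs in Section 3

*Proof of Lemma 3.5.* We first show that
$$\pi_p(A)(1-\pi_p(A))\le2\pi_p(\partial A)\qquad(A\subseteq\mathbb Z,\ 0\le p\le1/2)\tag{9}$$
in the noisy variant. If $0\in\partial A$, this holds because $\pi_p(0)\ge1/4$.

Otherwise let $A'$ be whichever of $A$ and its complement does not contain $0$. For each $j\in A'$, the closed interval between $0$ and $j$ contains a nonzero point of $\partial A$. For $b\ge1$ we have $\pi_p([b,\infty))=\pi_p(b)/(1-\eta)\le2\pi_p(b)$, and likewise $\pi_p((-\infty,-b])\le2\pi_p(-b)$. Hence $\pi_p(A')\le2\pi_p(\partial A)$, which proves (9).

For a product measure, the Efron–Stein inequality [5, Theorem 3.1] states that $\operatorname{Var}f\le\sum_i\mathbb E[\operatorname{Var}_if]$. Here $\operatorname{Var}_i$ is the variance in coordinate $i$ with the other coordinates fixed. Apply it to the indicator of $A\subseteq\mathbb Z^m$ under $\mu_x$. The boundary of each one-dimensional section of $A$ lies in $\partial A$. By (9), each of the $m$ terms is at most $2\mu_x(\partial A)$. ∎

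### A.2 Proofs in Section 4

We prove the lower bound of Theorem 4.1. For a bounded $1$-Lipschitz function $f:\mathbb Z^m\to\mathbb R$, let $M_f(z)$ be the normal distribution with mean $f(z)$ and variance $1/(2\rho)$. Then $\mathrm D_\alpha(M_f(z)\Vert M_f(z'))=\rho\alpha(f(z)-f(z'))^2$, so $M_f$ is $\rho$-zCDP.

Assume that $C\ge1$ and that $M_f^\sharp\circ R$ is $C^2\rho$-zCDP for every such $f$. Let $P_x$ be the symmetrisation of $R$ from Section 2.2. Put
$$u=2\rho C,\qquad K_x^f(a)=\frac1a\ln\mathbb E_{P_x}[e^{af}]\quad(a>0).$$

**Lemma A.1.** *For adjacent $x,y\in[0,1]^m$, every $1$-Lipschitz $f$ on $\{0,1\}^m$ and every $a>0$,*
$$K_x^f(a)\le K_y^f(a+u)+C.$$
*Consequently, if $\|x\|\le d$ for an integer $d$, then $\|z\|\le Cd$ holds $P_x$-almost surely.*

*Proof.* We use Hölder's inequality in the form familiar from Rényi differential privacy [12]. For $\varphi\ge0$ and conjugate exponents $\alpha,\alpha'$,
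$$\mathbb E_P[\varphi]\le e^{\frac{\alpha-1}\alpha\mathrm D_\alpha(P\Vert Q)}\,\mathbb E_Q[\varphi^{\alpha'}]^{1/\alpha'}.$$
Let $f$ first be bounded and $1$-Lipschitz on $\mathbb Z^m$. Let $P$ and $Q$ be the outputs of $M_f^\sharp\circ R$ at $x$ and $y$. Take $\varphi(t)=e^{at}$, $\alpha=1+a/u$ and $\alpha'=1+u/a$.

The divergence factor is at most $e^{aC^2\rho/u}=e^{aC/2}$. The Gaussian noise contributes a factor $e^{a^2/(4\rho)}$ on the left and $e^{a(a+u)/(4\rho)}$ on the right, and their ratio is also $e^{aC/2}$. Thus
$$\mathbb E_{R(x)}[e^{af}]\le e^{aC}\,\mathbb E_{R(y)}[e^{(a+u)f}]^{a/(a+u)}.$$
For $f$ on the cube, apply this to $f\circ\phi_h$ at $hx$ and $hy$, and average over $h\in H$. Concavity of $t\mapsto t^{a/(a+u)}$ gives the first claim.

For the second, take $f(z)=\|z\|$ and join $x$ to $0$ in $d$ steps. Then $K_x^f(a)\le K_0^f(a+du)+Cd=Cd$. Let $a\to\infty$. ∎

We also need the usual comparison of sampling with and without replacement, which underlies finite de Finetti theorems [8].

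**Lemma A.2.** *Let $(z_i)_{i\in T}$ be exchangeable bits and let $1\le j\le|T|$. Let $U$ be the fraction of ones among them, and put $v=\mathbb E[U^j]^{1/j}$. For $J\subseteq T$,*
$$\Pr(E_J)\le v^{|J|}\ \text{ if }|J|\le j,\qquad\Pr(E_J)^{1/j}\ge v-j/|T|\ \text{ if }|J|=j.$$

*Proof.* Given $U$, the probability of $E_J$ is $\binom{U|T|}{|J|}\big/\binom{|T|}{|J|}$. This is at most $U^{|J|}$, and for $|J|=j$ it is at least $\max(0,U-j/|T|)^j$. The first claim follows from Jensen's inequality and the second from Minkowski's inequality. ∎

**Proposition A.3.** *Under the assumptions above, $\ln m\le36(1+\rho)C^2e^{C/2}$.*

*Proof.* Put $n=\lceil C^2\rceil$ and $j=2n$. Then $j\le4C^2$ and $C/j\le1/2$. Put $q=(1-C/j)^{-1}$, and define
$$\theta_n=1,\qquad\theta_{l-1}=q(\theta_l+1)+u\quad(l=n,\dots,1).$$
From $-\ln(1-t)\le t+t^2$ on $[0,1/2]$ we get $q^n\le e^{C/2+1/4}$. Since $q/(q-1)=j/C\le4C$, every $\theta_l$ satisfies
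$$\theta_l\le\theta_0\le q^n\Big(1+\frac{q+u}{q-1}\Big)\le q^n\big(1+4C(1+u)\big)\le\Theta,\qquad\Theta:=12(1+\rho)C^2e^{C/2}.$$

Let $b=\lceil2je^\Theta\rceil$. We show that
$$m\le Cjb\,e^\Theta.\tag{10}$$
This suffices, because the right side is at most $48C^5e^{2\Theta}\le e^{3\Theta}$. We may assume $m\ge jb$.

Partition the coordinates into blocks $I_0,\dots,I_n$ with $|I_l|=b$ for $l\ge1$. Then $|I_0|\ge m/2\ge b$. Choose $J_l\subseteq I_l$ of size $j$. Let $x^n$ have value $l/j$ on $I_l$ for each $l$, and put
$$x^{l-1}=x^l-\mathbf 1_{J_l}/j\qquad(l=n,\dots,1).$$
Consecutive points are adjacent. The point $x^{l-1}$ is constant on $T_{l-1}=I_{l-1}\cup J_l$, so these coordinates are exchangeable under $P_{x^{l-1}}$. Let $v_{l-1}$ be the corresponding quantity $v$ of Lemma A.2.

We prove by downward induction on $l$ that
$$P_{x^l}(E_{J_l})\ge e^{-j\theta_l}.\tag{11}$$
For $l=n$, the left side is $2^{-j}$ by Lemma 2.3.

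Assume (11) for some $l\ge1$. Put
$$f(z)=-\sum_{i\in J_l}(1-z_i),\qquad a=q(\theta_l+1),\qquad\theta=\theta_{l-1}=a+u.$$
Since $f=0$ on $E_{J_l}$, we have $K^f_{x^l}(a)\ge-j\theta_l/a$. Lemma A.1 and the identity $(\theta_l+1)/a=1-C/j$ give
$$K^f_{x^{l-1}}(\theta)\ge-j\theta_l/a-C=-j(1-1/a).$$
On the other hand, expanding the product and using Lemma A.2,
$$\mathbb E_{P_{x^{l-1}}}[e^{\theta f}]\le\mathbb E_{P_{x^{l-1}}}\Big[\prod_{i\in J_l}(z_i+e^{-\theta})\Big]\le(v_{l-1}+e^{-\theta})^j.$$
Together these give $v_{l-1}+e^{-\theta}\ge e^{-\theta+\theta/a}\ge e^{1-\theta}$, so $v_{l-1}\ge\frac32e^{-\theta}$. Also $j/|T_{l-1}|\le j/b\le\frac12e^{-\theta}$. The second inequality of Lemma A.2, applied to $J_{l-1}\subseteq T_{l-1}$, now gives (11) for $l-1$.

The last step of the induction gives $v_0\ge e^{-\Theta}$. But $\|x^0\|\le nb$, so Lemma A.1 gives $\|z\|\le Cnb$ almost surely under $P_{x^0}$. As $|T_0|\ge m/2$, it follows that $v_0\le Cjb/m$. This proves (10). ∎

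Finally, apply (4) with $W=36(1+\rho)$. Replacing an arbitrary admissible $C$ by $\max(C,1)$ costs at most $1$, and $4\ln2+2\ln36+1<11$. This gives the lower bound of Theorem 4.1. ∎
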